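# Which distance are likelihood-ratio intervals for neural networks aware of?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-ratio confidence intervals for neural networks have been observed to widen away from the training data. We identify the distance that governs this effect. For ReLU networks with weight decay, it is the nearest-neighbour distance in the best Mahalanobis metric of unit trace, which is computed by a semidefinite program. With two or more hidden layers, this distance determines the radius that the interval is guaranteed to have, up to a factor $\sqrt{2\pi}$, for every data set and every input. With one hidden layer and $n$ points in $\mathbb R^d$, the factor has the sharp order $\sqrt{\min(d,\log n)}$. We also find the sharp order of the comparison with the Euclidean distance, for all $n$, $d$ and depths. In Gaussian regression, a related convex program gives a confidence interval that needs no training and has optimal length, up to a factor 7.1, over deep networks of bounded norm.

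## 1 Introduction

An uncertainty estimate should grow when a network is asked about an unfamiliar input. This property, called distance awareness, is usually obtained by changing the architecture or the loss (van Amersfoort et al., 2020; Liu et al., 2020).

Sluijterman, Cator and Heskes (2023) observed that likelihood-ratio intervals seem to have it automatically. Their method, DeepLR, collects the predictions that a network can make without losing much likelihood. In their experiments the intervals widen both outside the data and in gaps between the data. Their explanation is that a distant prediction is easy to change without disturbing the fit.

No distance appears in the definition of these intervals, so the explanation raises a question: which distance are they aware of? In one or two dimensions, the natural candidates agree up to small constants. In high dimensions they can rank the same inputs in opposite orders.

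**Contribution.** We answer this question for the exact likelihood-ratio interval of ReLU networks with weight decay. The distance of an input $X_0$ to the training inputs is

$$
D(X_0)=\max_{M\succeq0,\ \operatorname{tr}M=1}\ \min_{1\le i\le n}\sqrt{(X_i-X_0)^TM(X_i-X_0)}. \tag{1}
$$

Our bounds hold for every finite data set, in regression and in binary classification. We also determine how much smaller than the Euclidean distance the guaranteed radius can be. For one hidden layer, Wojtowytsch (2022) found a factor of order $d$ when the data fill the whole exterior of a ball. We show that for $n$ points the sharp order is

$$
\min\Big\{d,\ \sqrt{d\log(1+n/d)}\Big\}.
$$

**Organisation.** Section 2 describes the results and relates them to earlier work. Section 3 works out three examples, and Section 4 discusses limitations and open problems. The formal statements and their proofs are in the appendix.

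## 2 The distance behind likelihood-ratio intervals

Subsection 2.1 fixes the setting, and Subsection 2.2 treats the linear model for comparison. Subsection 2.3 explains where (1) comes from. The results follow in Subsections 2.4 and 2.5, and related work in Subsection 2.6.

### 2.1 Problem formulation

The data are $(X_1,Y_1),\dots,(X_n,Y_n)$, with fixed inputs $X_i\in\mathbb R^d$. The input of interest is $X_0$, and we put $v_i=X_i-X_0$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $C$ denotes an absolute constant that may change between occurrences, and $\asymp$ denotes equality up to absolute constant factors.

A network $f_\theta:\mathbb R^d\to\mathbb R$ of depth $L\ge2$ consists of $L$ affine maps $z\mapsto W_lz+b_l$, with the activation $t_+=\max(t,0)$ between them. The hidden widths are finite but unrestricted. Put

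$$
\|\theta\|^2=\sum_{l=1}^L\|W_l\|_F^2,\qquad \Pi(f_\theta)=\prod_{l=1}^L\|W_l\|_F .
$$

The training objective is

$$
J(\theta)=\sum_{i=1}^n\ell(Y_i,f_\theta(X_i))+\lambda\|\theta\|^2,
$$

where $\ell\ge0$ is minus twice the loglikelihood, up to a constant. In Gaussian regression, $\ell(y,f)=(y-f)^2/\sigma^2$. In binary classification, $f$ is the logit.

Let $\hat f$ be a global minimizer, with objective value $\hat J$, and let $q=\chi^2_{1-\alpha}(1)$. The penalized likelihood-ratio interval is

$$
\mathrm{CI}(X_0)=\{f_\theta(X_0): J(\theta)\le\hat J+q\}.
$$

We write $|\mathrm{CI}(X_0)|$ for its diameter. The set need not be connected, but each of our lower bounds exhibits an interval inside it. Sluijterman et al. express regularization through a set of reachable parameters. We use an explicit penalty, a variant that they suggest for further study.

Two constants will recur, and neither depends on $X_0$:

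$$
B=\Big(\frac{q}{\lambda L}\Big)^{L/2},\qquad \Lambda=\Big(1+\frac{\hat J}{q}\Big)^{L/2}.
$$

The first is the largest value of $\Pi$ that a penalty of $q$ allows.

### 2.2 The interval of a linear model

For ridge regression with an intercept, which is the case $L=1$, the objective is quadratic. Least-squares duality shows that the squared half-length of the interval equals

$$
\min_{p\in\mathbb R^n,\ \sum_ip_i=1}\Big\{q\sigma^2|p|^2+B^2\Big|\sum_ip_iv_i\Big|^2\Big\}. \tag{2}
$$

The first term reflects the variance of the average $\sum_ip_iY_i$, and the second its squared bias. The bias term can be made zero whenever $X_0$ is an affine combination of training inputs. A linear model therefore does not notice a gap in the data. For networks, the first moment in (2) will be replaced by a second moment.

### 2.3 High-level idea

Suppose that a network $g$ vanishes at all training inputs. Placing it next to $\hat f$ leaves the likelihood unchanged and shifts the prediction by $g(X_0)$. The available shift is measured by the *free radius*

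$$
\rho_L(X_0)=\sup\{g(X_0): g\text{ has depth }L,\ \Pi(g)\le1,\ g(X_1)=\dots=g(X_n)=0\}.
$$

A network with $\Pi(g)\le1$ is 1-Lipschitz for the metric $M=W_1^TW_1/\|W_1\|_F^2$, which has unit trace. Hence $\rho_L\le D$. Conversely, two hidden layers can build a cone around $X_0$ in any such metric, at bounded cost.

The cost of a bump built from one hidden layer grows with the dimension in which it is built. We therefore first map the data to a space of logarithmic dimension. The main work is to do this at the optimal cost, and to show that no other construction is cheaper.

For a probability vector $p$, write $\Sigma_p=\sum_ip_iv_iv_i^T$. The minimax theorem turns (1) into

$$
D(X_0)^2=\min_p\|\Sigma_p\|_{\rm op}. \tag{3}
$$

From here on, $p$ always ranges over probability vectors. By (3), an input is close to the data if some reweighting of the data is concentrated near it in every one-dimensional projection. No individual training input has to be near it.

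### 2.4 Length of the interval

Put

$$
K_L=\sqrt{2\pi}\quad(L\ge3),\qquad K_2=C\sqrt{\min(d,\log 3n)}.
$$

**General likelihoods.** Theorem 1 states that $D/K_L\le\rho_L\le D$ and that

$$
\frac{2B}{K_L}D(X_0)\ \le\ |\mathrm{CI}(X_0)|\ \le\ \max_{1\le i\le n}|\mathrm{CI}(X_i)|+2\Lambda BD(X_0).
$$

The lower bound does not depend on the targets, and it holds between the data as well as outside them.

**Regression.** For Gaussian noise, we can include the uncertainty at the training inputs in a single formula. Define

$$
R(X_0)^2=\min_p\big\{q\sigma^2|p|^2+B^2\|\Sigma_p\|_{\rm op}\big\}. \tag{4}
$$

This convex program is the counterpart of (2), and $R\to BD$ as $\sigma\to0$. Theorem 2 states that

$$
\frac{R(X_0)}{K_L\sqrt{2L}}\ \le\ |\mathrm{CI}(X_0)|\ \le\ 2\Lambda R(X_0).
$$

Constant targets give $\Lambda=1$. For $L\ge3$, the shortest interval that any targets can produce thus has length between $R/\sqrt{4\pi L}$ and $2R$.

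The same quantity constrains every other method. Suppose that the true function is a network of depth $L\ge3$ with $\Pi\le B$. Any interval that is valid over this class has expected length at least $R/\sqrt{2\pi}$ when the true function is zero. On the other hand, $\sum_ip_iY_i\pm\sqrt2R$ is valid, where $p$ solves (4). It needs no training and is optimal up to the factor $4\sqrt\pi<7.1$.

### 2.5 Comparison with the Euclidean distance

Let $\delta=\min_i|v_i|$. Let $\kappa_L(n,d)$ be the supremum of $\delta/\rho_L$ over all configurations with $\delta>0$. The interval then always has radius at least $B\delta/\kappa_L$. Theorem 3 gives the following orders, with matching upper and lower bounds.

| | $n\le d$ | $d<n\le e^d$ | $n>e^d$ |
|---|---|---|---|
| One hidden layer | $\sqrt n$ | $\sqrt{d\log(1+n/d)}$ | $d$ |
| Two or more hidden layers | $\sqrt n$ | $\sqrt d$ | $\sqrt d$ |

*Table 1: The order of $\kappa_L(n,d)$.*

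The theorem also shows that the order of $K_2$ is sharp. A second hidden layer can therefore increase the free radius by a factor of order $\sqrt{\min(d,\log 3n)}$, and never by more. All further layers together gain at most $\sqrt{2\pi}$.

### 2.6 Related work

*Distance-aware methods* impose the desired behaviour through the model (van Amersfoort et al., 2020; Liu et al., 2020). Hein et al. (2019) showed that ReLU classifiers are overconfident far from the data, and Kristiadi et al. (2021) gave a correction with guarantees at infinity. Heiss et al. (2022) relate their uncertainty bounds to the envelope of all functions that explain the data. They ask that uncertainty grow with distance and note that the choice of metric is unclear. Here the metric is derived from the penalty.

*Norms of bump functions* are the closest mathematical precedent. Ongie et al. (2020) showed that shallow networks of infinite width can represent compactly supported bumps. Wojtowytsch (2022) found the optimal bump in odd dimensions, using polynomial approximation of $|t|$, and showed that its norm grows linearly in $d$. This is the analogue of $\kappa_2$ for a continuum of data, and our Lemma 1 uses his construction. That a second hidden layer makes radial functions cheap is also known (Eldan and Shamir, 2016; Wojtowytsch, 2022). To our knowledge, the characterization for each data set and the sharp dependence on $n$ are new. In particular, the order $d$ is reached only with exponentially many points.

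*Metric learning* uses the duality between (1) and (3) (Ying and Li, 2012). The same duality underlies the subspace robust Wasserstein distance of Paty and Cuturi (2019). Our dimension reduction combines random projections (Johnson and Lindenstrauss, 1984) with the complex plank theorem of Ball (2001).

*Optimal recovery* relates the length of confidence intervals to a modulus of continuity (Donoho, 1994; Low, 1997). We follow that approach and use the identity of Pratt (1961) for expected length. Our addition is the evaluation of the modulus, up to an absolute constant, for the non-convex class of deep networks and an arbitrary design.

## 3 Worked examples

The following examples correspond to three kinds of experiment in Sluijterman et al. (2023).

### 3.1 Out-of-distribution example

Let the training inputs be independent $\mathcal N(0,I_d)$ vectors with $n\ge d$, and fix $X_0$. With probability at least $1-1/n-e^{-n/2}$,

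$$
|X_0|-2\sqrt{\log n}\ \le\ \rho_L(X_0)\ \le\ D(X_0)\ \le\ |X_0|+3 .
$$

For the left inequality, take $u=X_0/|X_0|$. The unit $(u^Tx-2\sqrt{\log n})_+$ vanishes on the data with probability at least $1-1/n$, and later layers can pass it on with weight one. For the right inequality, use uniform weights in (3). The data matrix has operator norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.

Now let $d\to\infty$ with $\log n=o(d)$. Suppose that $\hat J$ stays bounded, as it does in regression when the targets are exact values of a network of bounded norm. A fresh input from the training distribution then receives an interval of length of order $\sqrt d$. The origin is highly atypical and lies at distance $(1+o(1))\sqrt d$ from every training input. Nevertheless, its interval has bounded length, since $R(0)^2\le q\sigma^2/n+9B^2$.

Inputs with unusually low variance can therefore look more familiar than ordinary ones. Nalisnick et al. (2019) found a similar effect for generative models.

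### 3.2 Binary classification far from the data

Let $u$ be a unit vector. The ratio $\hat f(tu)/t$ has a limit $s$ as $t\to\infty$, and a single unit gives $\rho_L(tu)\ge t-\max_iu^TX_i$. If $|s|<B$, the interval for the class probability consequently tends to $[0,1]$. This is the behaviour seen in the two-moon experiment.

Some condition on $s$ is necessary. Take $d=1$, $L=2$, and $N$ copies of each of the observations $(-1,1)$, $(0,0)$ and $(1,1)$. The network $(2|x|-1)\log N$ shows that $\hat J=O(\log N)$. Hence $f(\pm1)\to\infty$ and $f(0)\to-\infty$ as $N\to\infty$, uniformly over networks $f$ with $J\le\hat J+q$.

For such a network and large $N$, put $s_\pm=f(\pm1)-f(0)>0$. Let $s_t$ be its average slope on $[1,t]$. The total variation of $f'$ is at most $\|\theta\|^2/2$, so

$$
\|\theta\|^2/2\ge s_-+s_++|s_t-s_+|.
$$

The network $f(0)+s_+x_++s_-(-x)_+$ has the same likelihood and can be written with penalty $2\lambda(s_-+s_+)$. Its objective is at least $\hat J$, which forces $|s_t-s_+|\le q/(2\lambda)=B$. For large $N$ we have $s_+>B+1$, so the probability interval collapses to $\{1\}$ as $t\to\infty$. A growing interval for the logit does not by itself prevent overconfidence.

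### 3.3 Adversarial example

The additional network $g$ can also be attached to hidden layer $l$ of $\hat f$. Let $D_l$ be the distance (1), computed from the features in that layer. For $l\le L-3$, the proof of Theorem 1 gives a radius of at least

$$
\frac{D_l(X_0)}{\sqrt{2\pi}}\Big(\frac{q}{\lambda(L-l)}\Big)^{(L-l)/2}.
$$

A small change of the input that moves its features far from those of the data therefore forces a wide interval. This makes precise the explanation that Sluijterman et al. give for their adversarial experiment.

## 4 Discussion and conclusion

Likelihood-ratio intervals of wide ReLU networks are distance aware without any change to the model. The relevant distance is (1). It can be much smaller than the Euclidean distance, so low-dimensional pictures may overstate how well the intervals detect unfamiliar inputs.

Our results concern the exact interval and not the two-network approximation used by DeepLR. They describe its length and make no claim about its coverage. The factor $\Lambda$ can be large for noisy targets, and the upper bounds are then loose. The lower bounds are unaffected.

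### 4.1 Future work

- *Dependence on the targets:* Can $\Lambda$ be replaced by a quantity that stays bounded for noisy data?
- *Limited width:* Our constructions add up to $n+3$ units to one layer. The free radius with fewer spare units remains to be determined.
- *Other architectures:* Weight sharing restricts the metrics that a first layer can express, so convolutional networks should be aware of a different distance.

## References

- Ball, K. (2001). The complex plank problem. *Bull. London Math. Soc.* 33, 433–442.
- DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.
- Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. *COLT*.
- Hein, M., Andriushchenko, M. and Bitterwolf, J. (2019). Why ReLU networks yield high-confidence predictions far away from the training data and how to mitigate the problem. *CVPR*.
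- Heiss, J., Weissteiner, J., Wutte, H., Seuken, S. and Teichmann, J. (2022). NOMU: Neural optimization-based model uncertainty. *ICML*.
- Johnson, W. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 189–206.
- Kristiadi, A., Hein, M. and Hennig, P. (2021). An infinite-feature extension for Bayesian ReLU nets that fixes their asymptotic overconfidence. *NeurIPS*.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Liu, J. et al. (2020). Simple and principled uncertainty estimation with deterministic deep learning via distance awareness. *NeurIPS*.
- Low, M. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25, 2547–2554.
- Nalisnick, E. et al. (2019). Do deep generative models know what they don't know? *ICLR*.
- Ongie, G., Willett, R., Soudry, D. and Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*.
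- Paty, F.-P. and Cuturi, M. (2019). Subspace robust Wasserstein distances. *ICML*.
- Pratt, J. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56, 549–567.
- Sluijterman, L., Cator, E. and Heskes, T. (2023). Likelihood-ratio-based confidence intervals for neural networks. arXiv:2308.02221.
- van Amersfoort, J., Smith, L., Teh, Y. W. and Gal, Y. (2020). Uncertainty estimation using a single deep deterministic neural network. *ICML*.
- Wojtowytsch, S. (2022). Optimal bump functions for shallow ReLU networks: weight decay, depth separation and the curse of dimensionality. arXiv:2209.01173.
- Ying, Y. and Li, P. (2012). Distance metric learning with eigenvalue optimization. *J. Mach. Learn. Res.* 13, 1–26.

## Appendix A: Proofs of the theorems

We use the notation of Section 2 and the following assumptions.

- **A1:** The networks have ReLU activations, depth $L\ge2$ and unrestricted finite widths.
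- **A2:** The loss is non-negative, $\lambda>0$, and the biases are not penalized.
- **A3:** The objective $J$ has a global minimizer $\hat f$.

**Theorem 1.** *For every data set and every $X_0$, we have $D/K_L\le\rho_L\le D$. The set $\mathrm{CI}(X_0)$ contains every $c$ with $|c-\hat f(X_0)|<B\rho_L$, and*

$$
|\mathrm{CI}(X_0)|\le\max_{1\le i\le n}|\mathrm{CI}(X_i)|+2\Lambda BD .
$$

**Theorem 2.** *Consider Gaussian regression, and let $p$ attain the minimum in (4).*

*(a) For all targets, $\mathrm{CI}(X_0)$ contains an interval of length $R/(K_L\sqrt{2L})$ and is contained in $\sum_ip_iY_i\pm\Lambda R$.*

*(b) Let $B>0$ in (4) be arbitrary and let $\alpha\le1/4$. Suppose that $Y_i\sim\mathcal N(f_0(X_i),\sigma^2)$ independently, where $f_0$ has depth $L$ and $\Pi(f_0)\le B$. Then $\sum_ip_iY_i\pm\sqrt2R$ contains $f_0(X_0)$ with probability at least $1-\alpha$. Every interval that has this coverage for all such $f_0$ has expected length at least $R/K_L$ under $f_0=0$.*

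**Theorem 3.** *For all $n,d\ge1$:*

*(a) $\sqrt{\min(n,d)}\le\kappa_L(n,d)\le\sqrt{2\pi\min(n,d)}$ for $L\ge3$;*

*(b) $\kappa_2(n,d)\asymp\min\{d,\sqrt{d\log(1+n/d)}\}$;*

*(c) the supremum of $D/\rho_2$ over configurations with $\delta>0$ is $\asymp\sqrt{\min(d,\log3n)}$.*

The proofs come first, and remarks on the assumptions follow at the end.

### A.1 Four elementary facts

**Scaling and sums.** The inequality of arithmetic and geometric means gives $\|\theta\|^2\ge L\Pi^{2/L}$. By homogeneity of the ReLU, equality can be arranged without changing the function or increasing $\Pi$. Placing two networks in parallel adds their outputs and adds their values of $\|\theta\|^2$. Thus, if $\Pi(g)\le B$, we can add $tg$ to $\hat f$ at an additional penalty of at most $|t|^{2/L}q$.

**Finite width.** Let $h(x)=b_0+\mathbb E[a(w^Tx+b)_+]$, where $(a,w,b)$ is random and $\mathbb E\,|a|(|w|+|b|)<\infty$. Then some network of depth 2 agrees with $h$ at $X_0,\dots,X_n$ and satisfies

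$$
\Pi\le\mathbb E\,|a||w|. \tag{5}
$$

Indeed, the mean of an integrable random vector in $\mathbb R^{n+2}$ is a convex combination of at most $n+3$ of its values. Apply this to the vector formed by the $n+1$ outputs of the unit and $|a||w|$. Absorb constant units into the output bias, and rescale the others so that their incoming and outgoing weights have equal norms.

**Averaging.** Every network $f$ and every probability vector $p$ satisfy

$$
\Big|f(X_0)-\sum_ip_if(X_i)\Big|\le\Pi(f)\,\|\Sigma_p\|_{\rm op}^{1/2}. \tag{6}
$$

This follows from $|f(X_i)-f(X_0)|\le|W_1v_i|\prod_{l\ge2}\|W_l\|_F$ and

$$
\Big(\sum_ip_i|W_1v_i|\Big)^2\le\operatorname{tr}(W_1\Sigma_pW_1^T)\le\|W_1\|_F^2\|\Sigma_p\|_{\rm op}.
$$

**Gaussian tails.** For $\gamma\sim\mathcal N(0,I_k)$, the Chernoff bound and Gaussian concentration give

$$
\mathbb P(|\gamma|<\sqrt k/5)\le(e/25)^{k/2}\le e^{-k},\qquad \mathbb P(|\gamma|>3\sqrt k)\le e^{-2k}. \tag{7}
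$$

### A.2 Constructing the perturbation

The first lemma composes the bump of Wojtowytsch (2022) with a linear map. We include the short argument.

**Lemma 1.** *For every $k\times d$ matrix $A$ there is a network $g$ of depth 2 with $g(X_0)=1$ and $\Pi(g)\le C\sqrt k\|A\|_F$, such that $|g(X_i)|\le C$ for all $i$ and $g(X_i)=0$ whenever $|Av_i|\ge1$.*

*Proof.* After adding at most two zero rows, we may assume that $k\ge3$ is odd. We use two classical results on uniform approximation on $[-1,1]$ by polynomials of degree at most $k$ (DeVore and Lorentz, 1993). By Bernstein's theorem, the best error for $|s|$ is at least $1/(Ck)$. By Jackson's theorem, the best error for any 1-Lipschitz function is at most $C/k$.

The first result and the Hahn–Banach theorem give a signed measure $\nu$ on $[-1,1]$ that annihilates these polynomials, satisfies $\int|s|\,d\nu=2$, and has total variation at most $Ck$. Put

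$$
G(t)=\int(t-s)_+\,d\nu(s).
$$

Then $G(0)=1$, and $G$ vanishes outside $(-1,1)$. Jackson's theorem gives $|G|\le C$. If $Q$ is a polynomial of degree at most $k-2$, then $\int_s^1(t-s)Q(t)\,dt$ is a polynomial in $s$ of degree at most $k$. Hence $\int GQ=0$.

Let $w$ be uniform on the unit sphere of $\mathbb R^k$, and let $|z|\ge1$. On $[-1,1]$, the density of $w^Tz$ is proportional to $(|z|^2-t^2)^{(k-3)/2}$, a polynomial of degree $k-3$. Therefore $\mathbb E\,G(w^Tz)=0$.

The function $h(x)=\mathbb E\,G(w^TA(x-X_0))$ thus has the required values. By (5), a finite network reproduces them with

$$
\Pi\le Ck\,\mathbb E|A^Tw|\le C\sqrt k\|A\|_F.\qquad\square
$$

**Lemma 2.** *Let $\varepsilon\ge0$, $B>0$ and $r=\min_p(\varepsilon^2|p|^2+B^2\|\Sigma_p\|_{\rm op})^{1/2}$. There is a network $g$ of depth $L$ with*

$$
\Pi(g)\le B,\qquad\sum_{i=1}^ng(X_i)^2\le\varepsilon^2,\qquad g(X_0)\ge r/K_L .
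$$

*Proof.* We may assume that $r>0$.

*Choice of the metric.* The function $\varepsilon^2|p|^2+B^2\operatorname{tr}(M\Sigma_p)$ is convex in $p$ and linear in $M$. By the minimax theorem, there is an $M\succeq0$ of unit trace such that the numbers $t_i=B|M^{1/2}v_i|$ satisfy

$$
\varepsilon^2|p|^2+\sum_ip_it_i^2\ge r^2\quad\text{for every probability vector }p. \tag{8}
$$

Put $u_i=(r-t_i)_+$. We claim that $|u|\le\varepsilon$. If not, take $p=u/\sum_iu_i$. Then $\varepsilon|p|<|u||p|=\sum_ip_iu_i$, and $t_i=r-u_i$ on the support of $p$. By Jensen's inequality, the left side of (8) is strictly smaller than

$$
\sum_ip_i\big(u_i^2+(r-u_i)^2\big)\le r^2,
$$

a contradiction. It now suffices to construct $g$ with $|g(X_i)|\le u_i$.

*Depth at least 3.* For $\gamma\sim\mathcal N(0,I_d)$, put

$$
h(x)=\frac r{\sqrt{2\pi}}-B\,\mathbb E\big(\gamma^TM^{1/2}(x-X_0)\big)_+=\frac{r-B|M^{1/2}(x-X_0)|}{\sqrt{2\pi}} .
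$$

Since $\mathbb E|M^{1/2}\gamma|\le1$, a network of depth 2 with $\Pi\le B$ agrees with $h$ at $X_0,\dots,X_n$. Append $L-2$ layers, each with one unit and weight one. The resulting network has $g(X_0)=r/\sqrt{2\pi}$ and $g(X_i)=u_i/\sqrt{2\pi}$.

*Depth 2.* Put $A=(2B/r)M^{1/2}$. Then $\|A\|_F=2B/r$, and $|Av_i|\ge1$ whenever $t_i\ge r/2$.

Let $\Gamma$ be a standard Gaussian $k\times d$ matrix with $k=\lceil\log3n\rceil$, and put $A'=5k^{-1/2}\Gamma A$. By (7), with probability at least $2/3$ we have $|A'v_i|\ge1$ for all $i$ with $t_i\ge r/2$. By Markov's inequality, $\|A'\|_F^2\le50\|A\|_F^2$ with probability at least $1/2$. Fix a realization with both properties.

Apply Lemma 1 to whichever of $A$ and $A'$ has fewer rows, and write $m=\min(d,\log3n)\ge1$. For an absolute constant $C_0$, we obtain a network $g_0$ with

$$
g_0(X_0)=1,\qquad|g_0(X_i)|\le C_0,\qquad\Pi(g_0)\le2C_0\sqrt m\,B/r,
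$$

that vanishes at $X_i$ whenever $t_i\ge r/2$. At the remaining inputs, $u_i>r/2$. The network $g=rg_0/(2C_0\sqrt m)$ therefore has all the required properties, with $K_2=2C_0\sqrt m$. $\square$

### A.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Lemma 2, applied with $\varepsilon=0$ and norm bound 1, gives $\rho_L\ge D/K_L$. Equations (3) and (6) give $\rho_L\le D$.

If $|c-\hat f(X_0)|<B\rho_L$, scaling the output layer gives a network $g$ with $\Pi(g)\le B$ that vanishes on the data and has $g(X_0)=c-\hat f(X_0)$. Adding it to $\hat f$ increases $J$ by at most $q$. Hence $c\in\mathrm{CI}(X_0)$.

Finally, every network $f$ with $J\le\hat J+q$ has $\Pi(f)\le\Lambda B$ and $f(X_i)\in\mathrm{CI}(X_i)$ for all $i$. Applying (6) to two such networks, with the minimizer of (3), bounds the diameter. $\square$

*Proof of Theorem 2.* Let $g$ be the network from Lemma 2 with $\varepsilon=\sigma\sqrt q$, so that $r=R$.

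(a) Adding $tg$ to $\hat f$ increases $J$ by at most

$$
t^2q+|t|^{2/L}q-\frac{2t}{\sigma^2}\sum_i\big(Y_i-\hat f(X_i)\big)g(X_i).
$$

For one of the two signs of $t$, the last term is non-positive. If $|t|\le(2L)^{-1/2}$, then

$$
t^2+|t|^{2/L}\le\frac1{2L}+e^{-1/L}\le1 .
$$

These values of $t$ give the interval inside $\mathrm{CI}(X_0)$.

Now let $f$ satisfy $J\le\hat J+q$. Write its total loss as $s(\hat J+q)$ with $0\le s\le1$. Then $\Pi(f)\le(1-s)^{L/2}\Lambda B\le\sqrt{1-s}\,\Lambda B$. By (6) and the Cauchy–Schwarz inequality,

$$
\Big|f(X_0)-\sum_ip_iY_i\Big|\le\Lambda\Big(\sqrt s\,\sigma\sqrt q\,|p|+\sqrt{1-s}\,B\|\Sigma_p\|_{\rm op}^{1/2}\Big)\le\Lambda R .
$$

(b) The noise in $\sum_ip_iY_i$ has absolute value at most $\sigma\sqrt q|p|$ with probability $1-\alpha$. The bias is at most $B\|\Sigma_p\|_{\rm op}^{1/2}$ by (6). The sum of these two bounds is at most $\sqrt2R$.

For the lower bound, let $\Phi$ be the standard normal distribution function and put $z=\Phi^{-1}(1-\alpha)$. Log-concavity gives $\Phi(-2z)\le2\Phi(-z)^2\le\alpha/2$, so $\sqrt q\le2z$.

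Let $I$ be a valid interval and let $|t|\le1$. Under $f_0=tg$, it contains $tg(X_0)$ with probability at least $1-\alpha$. The Neyman–Pearson lemma implies that, under $f_0=0$,

$$
\mathbb P_0\big(tg(X_0)\in I\big)\ge\Phi(z-|t|\sqrt q)\ge\Phi\big((1-2|t|)z\big).
$$

The right side integrates to 1 over $[-1,1]$. Hence

$$
\mathbb E_0|I|=\int\mathbb P_0(c\in I)\,dc\ge g(X_0)\ge R/K_L.\qquad\square
$$

### A.4 A hard configuration for one hidden layer

The next lemma reconstructs the value of any shallow network at the origin from distant inputs. Averages over Gaussian clouds of different scales follow the heat equation, and we extrapolate them to scale zero. Unlike in (6), the weights have both signs.

**Lemma 3.** *Let $k\ge1$ and $d\ge12k$ be integers. There are at most $de^{6k}$ points $X_i\in\mathbb R^d$ with $|X_i|\ge\sqrt{kd}/5$, and real weights $\mu_i$, such that every network $g$ of depth 2 satisfies*

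$$
\Big|g(0)-\sum_i\mu_ig(X_i)\Big|\le92\,\Pi(g). \tag{9}
$$

*Proof.* *Extrapolation.* Consider the majority polynomial

$$
P(y)=\mathbb P\big(\mathrm{Bin}(2k-1,y)\ge k\big)=\sum_{j=k}^{2k-1}a_jy^j .
$$

We have $\sum_ja_j=P(1)=1$, and expanding the powers of $1-y$ gives $\sum_j|a_j|\le3^{2k-1}\le9^k$. Markov's inequality for the number of failures gives

$$
0\le1-P(y)\le\min\{1,2(1-y)\},\qquad0\le y\le1 .
$$

Let $Z$ be standard normal. The identity $t_+=t/2+\pi^{-1}\int_0^\infty(1-\cos\xi t)\,\xi^{-2}d\xi$ yields, for every real $b$,

$$
\Big|\sum_ja_j\mathbb E(\sqrt jZ+b)_+-b_+\Big|
=\frac1\pi\Big|\int_0^\infty\cos(\xi b)\frac{1-P(e^{-\xi^2/2})}{\xi^2}\,d\xi\Big|
\le\frac1\pi\int_0^\infty\min(1,\xi^{-2})\,d\xi=\frac2\pi . \tag{10}
$$

*Sampling.* Let $m=dk\,81^k$, and draw $\gamma_1,\dots,\gamma_m$ independently from $\mathcal N(0,I_d)$. For $|w|=1$, put

$$
e(w,b)=\frac1m\sum_i(w^T\gamma_i+b)_+-\mathbb E(Z+b)_+ .
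$$

Let $\Delta$ be the supremum of $|e(w,b)|$ over $|w|=1$ and $|b|\le b_0:=3\sqrt d$. Symmetrization and the contraction principle for the 1-Lipschitz map $t\mapsto t_+$ each cost a factor 2 (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). With independent random signs $\eta_i$, they give

$$
\mathbb E\Delta\le\frac4m\Big(\mathbb E\Big|\sum_i\eta_i\gamma_i\Big|+b_0\,\mathbb E\Big|\sum_i\eta_i\Big|\Big)\le16\sqrt{d/m}.
$$

Note that $km\le de^{6k}\le de^{d/2}$. By (7), the probability that some $|\gamma_i|$ lies outside $[\sqrt d/5,b_0]$ is at most $2de^{-d/2}<1/2$. We can therefore fix a sample with all norms in this range and with $\Delta\le32\sqrt{d/m}$.

The bound extends to all $b$. For $b\le-b_0$, all sampled units vanish, so

$$
|e(w,b)|=\mathbb E(Z+b)_+\le\mathbb E(Z-b_0)_+=|e(w,-b_0)|\le\Delta .
$$

For $b\ge b_0$, we have $e(w,b)=m^{-1}\sum_iw^T\gamma_i-\mathbb E(Z-b)_+$. This differs from $e(w,b_0)$ by at most $\mathbb E(Z-b_0)_+\le\Delta$. Thus $|e(w,b)|\le2\Delta\le64/(9^k\sqrt k)$ for all $b$.

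*The configuration.* Take the $km$ points $\sqrt j\,\gamma_i$ with $k\le j<2k$, and give them the weights $a_j/m$. They have norm at least $\sqrt{kd}/5$. For a single unit with $|w|=1$,

$$
\frac1m\sum_i(\sqrt j\,w^T\gamma_i+b)_+=\mathbb E(\sqrt jZ+b)_++\sqrt j\,e(w,b/\sqrt j).
$$

Together with (10), this bounds the left side of (9) for that unit by $2/\pi+64\sqrt2<92$. Constants contribute nothing, because the weights sum to one. A network with outer weights $c_h$ and inner weights $w_h$ has $\sum_h|c_h||w_h|\le\Pi(g)$ by the Cauchy–Schwarz inequality, so (9) follows. $\square$

### A.5 Proof of Theorem 3

Repeating a point, or embedding a configuration in a larger dimension, changes none of $\delta$, $D$ and $\rho_L$. In the lower bounds we may therefore use fewer than $n$ points or $d$ dimensions.

(a) The matrix $\Sigma_p$ has trace at least $\delta^2$ and rank at most $\min(n,d)$. Hence

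$$
D\ge\delta/\sqrt{\min(n,d)}, \tag{11}
$$

with equality when the $v_i$ are $\min(n,d)$ orthonormal vectors. Theorem 1 now gives (a). It also gives $\kappa_2\ge\sqrt{\min(n,d)}$.

(b) *Upper bound.* Scale the inputs so that $\delta=1$. By Lemma 1, any matrix $A$ with $k$ rows and $|Av_i|\ge1$ for all $i$ gives $1/\rho_2\le C\sqrt k\|A\|_F$. The choice $A=I_d$ gives $\kappa_2\le Cd$.

The theorem of Ball (2001) states that for any $N$ unit vectors $u_i$ in a complex Hilbert space, there is a unit vector $\zeta$ with $|\langle u_i,\zeta\rangle|\ge N^{-1/2}$ for all $i$. Apply it in $\mathbb C^d$ to any $N$ of the vectors $v_i/|v_i|$. The real matrix $A_2$ with rows $\sqrt N\operatorname{Re}\zeta$ and $\sqrt N\operatorname{Im}\zeta$ has $\|A_2\|_F^2=N$, and $|A_2v_i|\ge1$ for those $N$ indices. Taking $N=n$ gives $\kappa_2\le C\sqrt n$, which is the claimed order for $n\le d$.

For $n>d$, let $k=\lceil\log(n/d)\rceil$ and $A_1=5k^{-1/2}\Gamma$, with $\Gamma$ a standard Gaussian $k\times d$ matrix. Let $N$ count the indices with $|A_1v_i|<1$. By (7),

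$$
\mathbb E\big(\|A_1\|_F^2+N\big)\le25d+ne^{-k}\le26d .
$$

Fix a realization with $\|A_1\|_F^2+N\le26d$, and build $A_2$ for the $N$ exceptional indices. Stacking $A_1$ and $A_2$ gives a matrix $A$ with at most $k+2$ rows, $\|A\|_F^2\le26d$ and $|Av_i|\ge1$ for all $i$. Hence $\kappa_2\le C\sqrt{d\log(1+n/d)}$.

*Lower bound.* Let $k=\lfloor\min\{d/12,\tfrac16\log(n/d)\}\rfloor$. If $k\ge1$, Lemma 3 with $X_0=0$ gives $\delta\ge\sqrt{kd}/5$ and $\rho_2\le92$. Thus $\kappa_2\ge\sqrt{kd}/460$, which has the claimed order. Otherwise $d<12$ or $n<e^6d$, and the bound $\sqrt{\min(n,d)}$ already has that order.

(c) The upper bound is part of Theorem 1. For the lower bound, let $k$ be the largest positive integer with $12k\le d$ and $12ke^{6k}\le n$. Then $k\asymp\min(d,\log3n)$. Lemma 3 in dimension $12k$ gives $\rho_2\le92$, while (11) gives $D\ge\sqrt k/5$. If no such $k$ exists, $\min(d,\log3n)$ is bounded by an absolute constant and $D/\rho_2\ge1$ suffices. $\square$

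These extremal configurations also limit the interval itself. Take zero targets in Gaussian regression. On the configuration of Lemma 3, inequality (9) bounds the radius of $\mathrm{CI}(0)$ by $92B+\sigma\sqrt q|\mu|$. On any configuration, Theorem 2 bounds the radius by $R$. Letting $\sigma\to0$ shows that the guaranteed radii $BD/K_L$ and $B\delta/\kappa_L$ cannot be improved by more than an absolute constant.

We end with the assumptions. The unrestricted width in A1 is used only to append the network from Lemma 2, which has at most $n+3$ units in its first hidden layer and one unit in each later one. The free biases in A2 allow that network to be centred at $X_0$ at no cost. Assumption A3 can be relaxed in the lower bound of Theorem 1: around any network whose objective is within $q_0<q$ of the infimum, the same proof applies with $q-q_0$ in place of $q$ in the definition of $B$.
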